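# An exact uniform law for the quantile-copula conditional density estimator, without mixing or stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile-copula estimator of a conditional density is the product of a marginal density estimator and a rank-based copula density estimator. For independent data, Faugeras [5] bounded its uniform error by $O((\ln n/n)^{1/3})$. We replace this bound by an almost sure limit with an explicit constant, on compact rectangles, and we remove independence. Besides local smoothness, we assume that the response depends on the past only through the current predictor, and that averages of the one-step predictive densities converge in a smooth norm, at no particular speed. This covers Gaussian long-memory designs, and Harris recurrent Markov chains with smooth, locally positive transitions satisfying an integrability condition. For null recurrent chains, a number of visits takes the place of $n$. Each factor of the estimator may converge arbitrarily slowly, but the slow errors cancel in the product. An example shows that ergodicity cannot replace the condition on the predictive densities.

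*Key Words:* Conditional density estimation, Copulas, Law of the logarithm, Long memory, Harris recurrence, Nonparametric prediction.

## 1 Introduction

Suppose that a response $Y$ is to be forecast from a real predictor $X$. Modal forecasts and prediction regions are read off the conditional density $f(y|x)$, so their accuracy depends on the uniform error of its estimator. The quantile-copula estimator of Faugeras [4] is the product of an estimator of the density $g$ of $Y$ and an estimator of the copula density $c$. For i.i.d. data, twice differentiable $g$ and $c$, and a fixed $x$, the main theorem of [5] states that its error is almost surely $O((\ln n/n)^{1/3})$ on compact sets of $y$. This is the usual minimax rate for a twice differentiable density of two variables [9].

Forecasting data, however, are seldom independent. Take a Gaussian random walk, with $Y_i=X_{i+1}$. There is no marginal density and no copula: the first factor of the estimator tends to zero and the second to infinity. With a stationary long-memory predictor, both factors converge, but they may do so arbitrarily slowly. An argument which bounds the factors separately, as in [5], cannot give the rate in either case.

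We show that the product nevertheless behaves as it does for independent data. The ranks and the marginal estimator carry the same random distortion, and it cancels. Under Assumptions A and B below, we obtain the exact almost sure size of the error, uniformly in both variables on compact rectangles, and simultaneously for all bandwidths satisfying the usual consistency conditions. For i.i.d. data, this turns the bound of [5] into a limit, under weaker conditions on the kernels.

Exact constants for kernel estimators with independent data go back to Stute; see [13, 3, 10], and [15] for uniformity in the bandwidth. These results concern estimators which do not involve ranks. For wavelet estimators of a copula density, Seck and Mamane [12] find the exact constant with known margins, and bound the effect of the ranks by $o(1)$. Cattaneo et al. [1] give optimal uniform rates and Gaussian approximations for local polynomial conditional density estimators, again with i.i.d. data.

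For dependent data, upper bounds are known under mixing conditions [8], for ergodic samples [2], and for regression on regularly varying Harris chains [7, 16]. These concern ordinary kernel averages and their ratios. We borrow from [2, 16, 17] the decomposition of a kernel sum into a martingale and a sum of predictive densities. To our knowledge, both the cancellation for a rank-based product and the exact constant under our dependence assumptions are new. The constant is that of this estimator; we do not claim that it is minimax.

Section 2 recalls the estimator and gives the main theorem. Section 3 verifies its assumptions for dependent samples and presents two examples. Section 4 draws consequences for prediction. The auxiliary propositions are proved in the appendix, Section 5.

## 2 The quantile-copula estimator under dependence

### 2.1 Definition of the estimator

Let $F_n$ and $G_n$ be the empirical distribution functions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. The estimator of [4] is

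$$\hat f_n(y|x)=\hat g_n(y)\,\hat c_n(F_n(x),G_n(y)),\tag{1}$$

where

$$\hat g_n(y)=\frac1{nh_n}\sum_{i=1}^nK_0\Big(\frac{y-Y_i}{h_n}\Big),\qquad 
\hat c_n(u,v)=\frac1{na_n^2}\sum_{i=1}^nK\Big(\frac{u-F_n(X_i)}{a_n}\Big)K\Big(\frac{v-G_n(Y_i)}{a_n}\Big).$$

### 2.2 Exact uniform consistency results

Fix integers $1\le s\le r$ and compact intervals $I,J$, with $J$ of positive length. Set $d=1$ if $I$ is a single point and $d=2$ otherwise. Let $I^+,J^+$ be compact intervals containing $I,J$ in their interiors.

Let $F,G:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Only their restrictions to $I^+$ and $J^+$ matter. For stationary data, these will be the marginal distribution functions. Put

$$U_i=F(X_i),\quad V_i=G(Y_i),\quad \mathcal U=F(I^+),\quad \mathcal V=G(J^+),\quad D=F(I)\times G(J),$$

and $\mathcal F_i=\sigma(X_1,Y_1,\dots,X_i,Y_i,X_{i+1})$. We write $|A|$ for Lebesgue measure, $m_j(K)=\int t^jK(t)\,dt$, and $\simeq$ when a ratio has a finite positive limit.

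**Assumption A**

(i) Given $\mathcal F_{i-1}$, the variable $Y_i$ has density $f(\cdot|X_i)$.

(ii) On $I^+\times J^+$ we have $f(y|x)=g(y)c(F(x),G(y))$, where $g=G'\in C^s(J^+)$ and $0\le c\in C^r(\mathcal U\times\mathcal V)$.

(iii) The sequence $(U_i)$ is adapted to some filtration such that, given time $i-1$, $U_i$ has on $\mathcal U$ a density $p_i\in C^{r-1}(\mathcal U)$. For a possibly different filtration, $V_i$ likewise has on $\mathcal V$ a density $q_i\in C^r(\mathcal V)$. There are random variables $N_n$ such that, almost surely, $N_n\to\infty$ and

$$\bar p_n:=\frac1{N_n}\sum_{i=1}^np_i\to1\ \text{ in }C^{r-1}(\mathcal U),\qquad 
\bar q_n:=\frac1{N_n}\sum_{i=1}^nq_i\to1\ \text{ in }C^{r}(\mathcal V).\tag{2}$$

**Assumption B**

(i) $K$ and $K_0$ have bounded variation and vanish outside $[-1,1]$.

(ii) $\int K=\int K_0=1$, $m_j(K)=0$ for $1\le j<r$, and $m_j(K_0)=0$ for $1\le j<s$.

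The interval $[-1,1]$ is only a normalization. For i.i.d. data, A(i) and A(iii) are automatic, with $p_i=q_i=1$ and $N_n=n$. In general $N_n$ is an effective sample size, and the effective copula bandwidth is $b_n=na_n/N_n$. We consider bandwidths such that

$$b_n\to0,\qquad \frac{N_nb_n^2}{\ln N_n}\to\infty,\qquad h_n\to0,\qquad \frac{N_nh_n}{\ln N_n}\to\infty.\tag{3}$$

Define

$$\rho_n=\Big(\frac{2d\ln(1/b_n)}{N_nb_n^2}\Big)^{1/2},\qquad e_n=h_n^s+\Big(\frac{\ln N_n}{N_nh_n}\Big)^{1/2},$$

$$\beta_0=\frac{(-1)^rm_r(K)}{r!}\,(\partial_u^rc+\partial_v^rc),\qquad \sigma_0=\|K\|_2^2\sqrt c,$$

and set $\beta(x,y)=g(y)\beta_0(F(x),G(y))$ and $\sigma(x,y)=g(y)\sigma_0(F(x),G(y))$.

**Theorem 2.1.** *Under Assumptions A and B, there is an event of probability one on which, for all bandwidth sequences satisfying (3),*

$$\sup_{I\times J}|\hat f_n(y|x)-f(y|x)|=\max_{I\times J}\big\{b_n^r|\beta|+\rho_n\sigma\big\}+o(b_n^r+\rho_n)+O(e_n).\tag{4}$$

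The event does not depend on the bandwidths, so they may be chosen from the data. The speed of convergence in (2) plays no role in the leading term.

*Proof.* Write $N=N_n$, $b=b_n$, $L=\ln N$ and $\omega=(L/(Nb^2))^{1/2}$. For $z=(u,v)\in D$, let

$$\psi_{z,b}(t,t')=K\Big(\frac{u-t}b\Big)K\Big(\frac{v-t'}b\Big),\qquad 
W_n(z;b)=\sum_{i=1}^n\Big\{\psi_{z,b}(U_i,V_i)-\int\psi_{z,b}(U_i,t)\,c(U_i,t)\,dt\Big\}.$$

With $z=(u,v)=(F(x),G(y))$, Propositions 5.1 and 5.2 give, uniformly on $I\times J$,

$$\frac nN\hat g_n(y)=g(y)\bar q_n(v)+O(e_n),$$

$$\frac Nn\hat c_n(F_n(x),G_n(y))=\frac{c(z)+b^r\beta_0(z)}{\bar q_n(v)}+\frac{W_n(z;b)}{Nb^2}+o(b^r+\omega),$$

together with $W_n/(Nb^2)=O(\omega)$. On multiplying, $n/N$ disappears and $\bar q_n(v)$ cancels exactly in the leading term. Since $\bar q_n\to1$,

$$\hat f_n(y|x)-f(y|x)=g(y)\Big\{b^r\beta_0(z)+\frac{W_n(z;b)}{Nb^2}\Big\}+o(b^r+\omega)+O(e_n).\tag{5}$$

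Let $\gamma=1/(4r+4)$. Along the indices for which $b>N^{-\gamma}$, we have $\rho_n=O(\omega)$ and $\omega/b^r\le L^{1/2}N^{-1/4}$. Hence (4) follows directly from (5).

Along the other indices, $\omega=O(\rho_n)$. Fix $\varepsilon>0$, and take a dyadic partition of $D$ into boxes on which $g\circ G^{-1}$, $\beta_0$ and $\sigma_0$ oscillate by at most $\varepsilon$. Choose a point $z_R$ in each box $R$. By Proposition 5.3, for both signs and all large $n$,

$$\Big|\sup_{z\in R}\frac{\pm W_n(z;b)}{Nb^2}-\rho_n\sigma_0(z_R)\Big|\le2\varepsilon\rho_n .$$

The supremum over $R$ of the absolute value of the braces in (5) is therefore

$$b^r|\beta_0(z_R)|+\rho_n\sigma_0(z_R)+O(\varepsilon(b^r+\rho_n)).$$

Multiply by $g$, maximize over the boxes, and let $\varepsilon\to0$ through rational values. Only countably many null sets have been used, and none depends on the bandwidths. □

**Corollary 2.1.** *Let Assumptions A and B hold with $r<2s$. Suppose that, almost surely, $b_n\sim\alpha(\ln N_n/N_n)^{1/(2r+2)}$ for a constant $\alpha>0$, and $h_n\simeq(\ln N_n/N_n)^{1/(2s+1)}$. Then, almost surely,*

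$$\lim_{n\to\infty}\Big(\frac{N_n}{\ln N_n}\Big)^{r/(2r+2)}\sup_{I\times J}|\hat f_n-f|=\max_{I\times J}\Big\{\alpha^r|\beta|+\frac1\alpha\sqrt{\frac d{r+1}}\,\sigma\Big\}.\tag{6}$$

*Proof.* We have $\ln(1/b_n)\sim\ln N_n/(2r+2)$. The term $e_n$ is negligible because $s/(2s+1)>r/(2r+2)$. □

**Remark 2.1.** The setting of [5, Theorem 2.1] is the i.i.d. case with $r=s=2$ and $d=1$, and its bandwidths are those of the corollary. The limit is positive unless $f$ vanishes on $I\times J$. We need no derivative of $K$ and no positivity of $g$ or $c$. With $r=2$ and $s=1$, the same bandwidth formulas in (4) still give $O((\ln N_n/N_n)^{1/3})$, so one derivative of $g$ suffices for the rate.

## 3 Dependent samples

### 3.1 Ergodic sequences and recurrent chains

**Proposition 3.1.**

*(i) Let $(X_i,Y_i)$ be stationary and satisfy A(i)–(ii), with $F,G$ its marginal distribution functions. Suppose that the predictive densities $(p_i)$ and $(q_i)$ form stationary ergodic sequences in $C^{r-1}(\mathcal U)$ and $C^r(\mathcal V)$, with integrable norms. Then Assumption A holds with $N_n=n$.*

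*(ii) Let $(X_i)_{i\ge0}$ be a Harris recurrent chain on $\mathbb R$, with any initial law, transition density $f$ and invariant measure $\pi$. Let $Y_i=X_{i+1}$ and $I^+=J^+$. Suppose that $\pi(J^+)>0$, that $f$ is positive and $C^r$ on $J^+\times J^+$, that $f(\cdot|x)\in C^r(J^+)$ for every $x$, and that*

$$\int\|f(\cdot|x)\|_{C^r(J^+)}\,\pi(dx)<\infty.$$

*Then Assumption A holds with $s=r$ and $N_n=\#\{1\le i\le n:X_i\in J^+\}$. Here $g$ is the density of $\pi$ normalized by $\pi(J^+)=1$, and $F=G$ is a primitive of $g$.*

*Proof.* We use Birkhoff's theorem and the ratio ergodic theorem [11, Theorem 17.3.2]. The latter states that, for a Harris chain with any initial law,

$$\frac{\sum_{i\le n}\varphi(X_i)}{\sum_{i\le n}\varphi_0(X_i)}\to\frac{\pi(\varphi)}{\pi(\varphi_0)}\quad\text{a.s.}$$

whenever $\varphi,\varphi_0\in L^1(\pi)$ and $\pi(\varphi_0)\ne0$. Both theorems extend to integrable $\varphi$ with values in a separable Banach space: approximate $\varphi$ in $L^1$ by simple functions, and apply the scalar theorem to the norm of the remainder.

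In (i), the averages converge to $Ep_1$ and $Eq_1$. These are the densities of $U_1$ on $\mathcal U$ and of $V_1$ on $\mathcal V$, so both equal one.

In (ii), invariance shows that $\pi$ has on $J^+$ the positive $C^r$ density $g(y)=\int f(y|x)\pi(dx)$. Thus $G$ is a $C^{r+1}$ diffeomorphism there, and $c(F(x),G(y))=f(y|x)/g(y)$ defines a $C^r$ function. Take $q_i(G(y))=f(y|X_i)/g(y)$ and $p_i=q_{i-1}$. The ratio theorem gives $N_n^{-1}\sum_{i\le n}f(\cdot|X_i)\to g$ in $C^r(J^+)$, and (2) follows. □

The condition on $(p_i)$ in (i) holds for every stationary ergodic Gaussian predictor with nonzero one-step prediction error, however slowly its correlations decay. Indeed, given the past, $X_i$ is normal with a fixed variance, and the derivatives of its density are bounded uniformly in its mean.

Case (ii) needs no condition on the tails of the return times. It includes the Gaussian random walk. For $r=2$, the observable choices

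$$a_n=\alpha\,\frac{N_n}{n}\Big(\frac{\ln N_n}{N_n}\Big)^{1/6},\qquad h_n=\Big(\frac{\ln N_n}{N_n}\Big)^{1/5}$$

give (6).

### 3.2 Slow factors, and a design for which the rate fails

**Proposition 3.2.** *Let $r=s=2$ and $N_n=n$, and use the bandwidths of Corollary 2.1 with kernels satisfying Assumption B.*

*(i) For every positive sequence $\varepsilon_n\to0$, there is a stationary ergodic sample satisfying Assumption A, and hence (6), such that at some point of $I\times J$*

$$\frac{|\hat g_n(y)-g(y)|}{\varepsilon_n}\to\infty,\qquad \frac{|\hat c_n(F_n(x),G_n(y))-c(F(x),G(y))|}{\varepsilon_n}\to\infty\quad\text{in probability.}$$

*(ii) Let $K\ge0$. There is a stationary ergodic sample satisfying Assumption A, except that the $p_i$ have a jump and $\bar p_n\to1$ only uniformly, such that $n^{1/6}|\hat f_n(y|x)-f(y|x)|\to\infty$ in probability at some point of $I\times J$.*

*Proof.* We may assume $\varepsilon_n\ge(\ln n)^{-1/6}$ for large $n$. Choose a convex decreasing sequence $\Gamma_0$ with $\Gamma_0(0)=1$, $\Gamma_0(n)\to0$ and $\Gamma_0(n)/\varepsilon_n^2\to\infty$. By Pólya's criterion it is a covariance. Let $(\xi_i)$ be centered Gaussian with covariance $\Gamma(j)=(\Gamma_0(|j|)+\mathbb 1_{j=0})/2$. This sequence is ergodic, and its prediction error has variance at least $1/2$. Its sample mean $\bar\xi_n$ has variance $v_n\ge\Gamma(n)$.

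We use the reduction principle of Taqqu [14]. If $E\varphi(\xi_1)^2<\infty$, the Hermite expansion gives

$$\frac1n\sum_{i\le n}\varphi(\xi_i)-E\varphi(\xi_1)=E[\xi_1\varphi(\xi_1)]\,\bar\xi_n+o_P(\sqrt{v_n}).\tag{7}$$

Indeed, for every $m$, the variance of the remainder is at most a constant times $n^{-2}\sum_{i,j}\Gamma(i-j)^2\le(2m+1)/n+\Gamma(m)v_n$, and $nv_n\to\infty$. If $E[\xi_1\varphi(\xi_1)]\neq0$, the left side of (7), divided by $\varepsilon_n$, thus tends to infinity in absolute value, in probability.

(i) Let $X_i=\xi_i$ and $Y_i=\xi_i+\xi_i'$, where the $\xi_i'$ are i.i.d. standard normal, with density $\phi$, and independent of $(\xi_i)$. Proposition 3.1(i) applies with $g(y)\bar q_n(G(y))=n^{-1}\sum_{i\le n}\phi(y-\xi_i)$. For $y\ne0$, we have $E[\xi_1\phi(y-\xi_1)]=yg(y)/2\neq0$. Up to $O((\ln n/n)^{1/3})$, the two factors equal $g\bar q_n$ and $c/\bar q_n$, by Propositions 5.1 and 5.2. Now apply (7).

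(ii) Put $\theta_i=\frac12\operatorname{sign}\xi_i$. Given $(\xi_i)$, draw the $X_i$ independently with densities $p_i(t)=1+\theta_i\operatorname{sign}(t-\frac12)$ on $[0,1]$. Then draw the $Y_i$ independently with densities $f(\cdot|X_i)$, where $f(y|x)=1+(2x-1)(2y-1)$ on $[0,1]^2$. The sample is stationary and ergodic with uniform margins, so $c=f$. Take $q_i=c(X_i,\cdot)$ and $(x,y)=(\frac12,\frac34)$.

Proposition 5.1 and formulas (12)–(13) below require only uniform convergence of $\bar p_n$. Since $c$ is affine in its first argument, the first integration in (13) evaluates that argument at

$$u_n=\frac12+b_n\int\frac{tK(-t)}{1+\bar\theta_n\operatorname{sign}t}\,dt=\frac12-\frac{b_n\bar\theta_n}{1-\bar\theta_n^2}\int|t|K(t)\,dt,$$

where $\bar\theta_n$ is the mean of $\theta_1,\dots,\theta_n$. The second integration gives $c(u_n,y)/\bar q_n(y)+O(b_n^2)$. Consequently

$$\hat f_n(y|x)-f(y|x)=u_n-\tfrac12+O((\ln n/n)^{1/3}).$$

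By (7), $(\ln n)^{1/6}|\bar\theta_n|\to\infty$ in probability, which proves the claim. □

## 4 Point and interval prediction

A forecast is made at the random point $X_{n+1}$, so uniformity in $x$ matters. Let $\Delta_n$ be the left side of (4), with bandwidths computed from the first $n$ observations. Under Corollary 2.1 with $r=s=2$, we have $\Delta_n=O((\ln N_n/N_n)^{1/3})$ almost surely.

**Proposition 4.1.** *Let A(i) hold.*

*(i) Suppose that $\theta(x)\in J$ and $f(\theta(x)|x)-f(y|x)\ge\kappa|y-\theta(x)|^2$ on $I\times J$, with $\kappa>0$. If $\hat\theta_n(x)$ maximizes $\hat f_n(\cdot|x)$ over $J$ up to $1/N_n$, then*

$$\sup_{x\in I}|\hat\theta_n(x)-\theta(x)|^2\le(2\Delta_n+1/N_n)/\kappa .$$

*(ii) Let $\mathcal C_n=\{y\in J:\hat f_n(y|X_{n+1})\ge t_n\}$, where $t_n$ is $\mathcal F_n$-measurable. On $\{X_{n+1}\in I\}$,*

$$\Big|P(Y_{n+1}\in\mathcal C_n\mid\mathcal F_n)-\int_{\mathcal C_n}\hat f_n(y|X_{n+1})\,dy\Big|\le|J|\,\Delta_n .$$

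*Proof.* In (i), $f(\theta(x)|x)-f(\hat\theta_n(x)|x)\le2\Delta_n+1/N_n$. In (ii), the conditional probability is $\int_{\mathcal C_n}f(y|X_{n+1})\,dy$. □

## 5 Appendix

Assumptions A and B are in force. We keep the notation $N,L,b,\omega$ and set $k(t)=K(-t)$. The letter $C$ denotes nonrandom constants. Differentiability of the $p_i$ is used only in the last step of Proposition 5.2; elsewhere, uniform convergence of $\bar p_n$ suffices.

### 5.1 Counts in intervals and rectangles

**Theorem 5.1** (Freedman [6]). *Let $S_n$ be a martingale with $S_0=0$, increments bounded in absolute value by $H$, and predictable quadratic variation $\langle S\rangle_n$. For $t,w>0$,*

$$P\big(\exists n:\ |S_n|\ge t,\ \langle S\rangle_n\le w\big)\le2\exp\Big(-\frac{t^2}{2(w+Ht)}\Big).$$

On $\mathcal U\times\mathcal V$, define the measures

$$\Lambda_n(A\times A')=\sum_{i\le n}\mathbb 1_A(U_i)\int_{A'}c(U_i,t)\,dt,\qquad M_n=\sum_{i\le n}\delta_{(U_i,V_i)}-\Lambda_n .$$

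By A(i)–(ii), $M_n(\psi)$ is an $(\mathcal F_n)$-martingale for each bounded $\psi$. Note that $W_n(z;b)=M_n(\psi_{z,b})$.

**Lemma 5.1.** *Almost surely, for all large $n$ and all intervals $A\subset\mathcal U$, $A'\subset\mathcal V$,*

$$\Big|\#\{i\le n:U_i\in A\}-N\int_A\bar p_n\Big|\le C\big(\sqrt{N|A|L}+L\big),\tag{8}$$

$$|M_n(A\times A')|\le C\big(\sqrt{N|A||A'|L}+L\big).\tag{9}$$

*The bound (8) also holds for $V_i$, $A'$ and $\bar q_n$.*

*Proof.* Divide each of $\mathcal U,\mathcal V$ into $m$ equal cells, and call a union of consecutive cells a grid interval. For a grid interval $A$, apply Theorem 5.1 to $\sum_{i\le n}(\mathbb 1_A(U_i)-\int_Ap_i)$, with

$$w=2m|A|,\qquad t=24(\sqrt{w\ln m}+\ln m).$$

The probability is at most $2m^{-6}$, and there are at most $m^2$ grid intervals. By Borel–Cantelli, none of these events occurs for large $m$.

For large $n$ we have $\bar p_n\le2$, so the quadratic variation is at most $w$ when $m=\lceil N_n\rceil$. This proves (8) for grid intervals. Any interval lies between two grid intervals, the smaller possibly empty, which differ by at most two cells. Each cell has mass $O(1)$ under $N\bar p_n$, so (8) follows. The proof for $V_i$ is the same.

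By (8), $\Lambda_n(A\times A')\le C(N|A||A'|+L)$, and this bounds the quadratic variation of $M_n(A\times A')$. Repeat the argument for the at most $m^4$ grid rectangles, with $w=C(m|A||A'|+\ln m)$. The inner and outer approximations of a rectangle differ by at most four strips, each one cell wide and of $\Lambda_n$-mass $O(L)$. This gives (9). □

Write $k$ on $[-1,1]$ as a difference of two nonnegative nondecreasing functions, and integrate the indicators of their upper level sets. This gives the pointwise identity

$$k(t)=\int\mathbb 1_A(t)\,\mu(dA),\tag{10}$$

where $\mu$ is a finite signed measure on subintervals of $[-1,1]$. The functions $k^2$ and $K_0$ have representations of the same form.

### 5.2 Expansions of the two factors

Both propositions hold on the event where (2) and Lemma 5.1 hold, for all bandwidths satisfying (3).

**Proposition 5.1.** *Uniformly in $y\in J$, $\ (n/N)\hat g_n(y)=g(y)\bar q_n(G(y))+O(e_n)$.*

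*Proof.* The map $G$ sends subintervals of $[y-h_n,y+h_n]$ to intervals of length at most $Ch_n$. By (8) for the $V_i$, and (10) for $K_0$,

$$\frac nN\hat g_n(y)=\int K_0(t)\,\big[g\cdot(\bar q_n\circ G)\big](y-h_nt)\,dt+O\big(\sqrt{L/(Nh_n)}\big).$$

The functions in brackets are bounded in $C^s(J^+)$, so Taylor's formula concludes. □

**Proposition 5.2.** *Uniformly on $I\times J$, with $z=(u,v)=(F(x),G(y))$, we have $W_n(z;b)=O(Nb^2\omega)$ and*

$$\frac Nn\hat c_n(F_n(x),G_n(y))=\frac{c(z)+b^r\beta_0(z)}{\bar q_n(v)}+\frac{W_n(z;b)}{Nb^2}+o(b^r+\omega).$$

*Proof.* The first assertion follows from (9) and (10).

- **Rank windows.** Let $\Phi_n(t)=N^{-1}\#\{i\le n:U_i\le t\}$. Let $P_n,Q_n$ be the primitives of $\bar p_n,\bar q_n$ which fix the left endpoints of $\mathcal U,\mathcal V$. For an interval $A\subset[-1,1]$, define the intervals

$$\hat A=\{t:\Phi_n(t)-\Phi_n(u)\in bA\},\qquad \bar A=\{t\in\mathcal U:P_n(t)-P_n(u)\in bA\}.$$

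Define $\hat A'$ and $\bar A'$ in the same way from the $V_i$, $Q_n$ and $v$. Put $\eta=\sqrt{L/(Nb)}=\sqrt b\,\omega$. For $|t-u|\le2b$, (8) gives

$$\Phi_n(t)-\Phi_n(u)=P_n(t)-P_n(u)+O(b\eta)=t-u+o(b).$$

By monotonicity, $\hat A$ and $\bar A$ lie in $[u-2b,u+2b]$ for large $n$. At a point of $\hat A\triangle\bar A$, the value $P_n(t)-P_n(u)$ is within $O(b\eta)$ of an endpoint of $bA$. The same reasoning applies to $u+bA$. Hence, uniformly in $A$ and $u$,

$$|\hat A\triangle\bar A|=O(b\eta),\qquad|\hat A\triangle(u+bA)|=o(b),\tag{11}$$

and similarly in the second coordinate. Since $na_n=Nb$, (10) yields

$$\frac Nn\hat c_n(F_n(x),G_n(y))=\frac1{Nb^2}\iint(M_n+\Lambda_n)(\hat A\times\hat A')\,\mu(dA)\,\mu(dA').$$

- **The martingale part.** By (11), the indicators of $\hat A\times\hat A'$ and $(u+bA)\times(v+bA')$ differ by a signed sum of at most four indicators of rectangles, each of area $o(b^2)$. The bound (9) holds for all rectangles at once, and so applies to these random ones. Therefore

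$$\frac1{Nb^2}\iint M_n(\hat A\times\hat A')\,d\mu\,d\mu=\frac{W_n(z;b)}{Nb^2}+o(\omega).\tag{12}$$

- **The predictable part.** The function $\varphi(t)=\int_{\hat A'}c(t,t')\,dt'$ has $C^1$ norm $O(b)$. Integrate by parts, using (8) on the subintervals of $\hat A$. Then use (11). This gives

$$\Lambda_n(\hat A\times\hat A')=N\int_{\hat A}\varphi\,\bar p_n+O(Nb^2\eta)=N\iint_{\bar A\times\bar A'}c(t,t')\,\bar p_n(t)\,dt\,dt'+O(Nb^2\eta).$$

Define $c_n^*$ by $c_n^*(P_n(t),Q_n(t'))=c(t,t')/\bar q_n(t')$. Integrating against $\mu\otimes\mu$ and changing variables, we obtain

$$\frac1{Nb^2}\iint\Lambda_n(\hat A\times\hat A')\,d\mu\,d\mu=\iint k(t)k(t')\,c_n^*\big(P_n(u)+bt,\,Q_n(v)+bt'\big)\,dt\,dt'+O(\eta).\tag{13}$$

- **Taylor expansion.** By (2), the maps $P_n,Q_n$ and their inverses converge to the identity in $C^r$, on compact subsets of the interiors of $\mathcal U,\mathcal V$. Thus $c_n^*\to c$ in $C^r$ on a compact neighborhood of $D$. Expand $c_n^*$ to order $r$ about $(P_n(u),Q_n(v))$, where its value is exactly $c(z)/\bar q_n(v)$. The remainder is uniformly $o(b^r)$. Of the nonconstant monomials, only $t^r$ and $t'^r$ can have a nonzero integral. So (13) equals

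$$c(z)/\bar q_n(v)+b^r\beta_0(z)+o(b^r)+O(\eta).$$

Since $\eta=o(\omega)$ and $\bar q_n\to1$, adding (12) proves the proposition. □

### 5.3 A law of the logarithm for the martingale part

A *box* is a product of compact intervals contained in $D$ and having $d$ sides of positive length.

**Proposition 5.3.** *Let $R$ be a box and $\gamma,\varepsilon\in(0,1/2)$. There is a constant $C_0$ such that, almost surely, for all large $n$, all $b\in[C_0\sqrt{L/N},N^{-\gamma}]$ and both signs,*

$$\min_R\sigma_0-\varepsilon\ \le\ \frac{\sup_{z\in R}\pm W_n(z;b)}{\sqrt{2dNb^2\ln(1/b)}}\ \le\ \max_R\sigma_0+\varepsilon .$$

*Proof.* It suffices to obtain $C\varepsilon$ in place of $\varepsilon$. Write $\ell=\ln(1/b)$, so that $\gamma L\le\ell\le L$. We use a parameter $\delta\in(0,1/2)$, chosen small in terms of $\varepsilon$. The constants $C$ may depend on $R$ and $\gamma$, but not on $\delta$ or $\varepsilon$; the constants $C_\delta$ may depend on $\delta$.

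- **Reduction to a deterministic $N$.** Only observations with $U_i\in\mathcal U$ contribute to $M_n$. By (8), their number is asymptotic to $|\mathcal U|N_n$. Let $\tau_j$ be the index of the $j$th such observation. Since $\{\tau_j=i\}\in\mathcal F_{i-1}$, the variable $V_{\tau_j}$ has density $c(U_{\tau_j},\cdot)$ on $\mathcal V$, given $\mathcal F_{\tau_j-1}$. Moreover, $U_{\tau_j}$ and all earlier retained observations are $\mathcal F_{\tau_j-1}$-measurable.

We shall use only this property, the bound (9), and the following consequence of (8). Whenever $b\to0$ and $Nb/L\to\infty$,

$$\#\{i\le n:U_i\in u+bA\}=Nb\,(|A|+o(1)),\tag{14}$$

uniformly in $u\in F(I)$ and in intervals $A\subset[-1,1]$. These facts pass to the retained subsequence. Since $\gamma$ and $\varepsilon$ are arbitrary and $C_0$ may be increased, the conclusion is unaffected when $N_n$ is replaced by an equivalent sequence. We may therefore assume that $N=n/|\mathcal U|$.

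- **Quadratic variation.** The increments of $W_n(z;b)$ are bounded by $H=2\|K\|_\infty^2$. The $i$th has conditional variance

$$k^2\big((U_i-u)/b\big)\,b\,\big(\|K\|_2^2\,c(z)+O(b)\big).$$

Summing by means of (14), and of (10) for $k^2$, we get almost surely

$$\langle W(z;b)\rangle_n=Nb^2\big(\sigma_0^2(z)+o(1)\big),\tag{15}$$

uniformly in $z\in D$, whenever $b\to0$ and $Nb/L\to\infty$.

- **Discretization.** Let $n_j=\lfloor(1+\delta)^j\rfloor$. Call $(n,b)$ a *node* if $n$ is some $n_j$, $b$ is an integer power of $1+\delta$, and $\sqrt{L/(\delta N)}\le b\le N^{-\gamma}$. There are $O(L)$ nodes at each $n_j$. Thus probabilities bounded by a constant times a fixed positive power of $b$ are summable over the nodes.

Let $R_b\subset R$ be a $\delta b$-net with at most $C_\delta b^{-d}$ points. We claim that, almost surely, at all but finitely many nodes $(n_j,b)$,

$$|W_{n'}(z';b')-W_{n_j}(z;b)|\le C\sqrt{\delta Nb^2\ell}\tag{16}$$

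for $n_j\le n'\le n_{j+1}$, $b\le b'\le(1+\delta)b$, $z\in R_b$ and $z'\in R$ with $|z'-z|\le\delta b$.

First replace $(z',b')$ by $(z,b)$. This changes each rectangle arising from (10) by at most four rectangles of area at most $C\delta b^2$. Since $L\le\delta Nb^2$, (9) gives the required bound.

Next, by (15), the quadratic variation of $W(z;b)$ between $n_j$ and $n_{j+1}$ is eventually at most $w=C\delta Nb^2$. Apply Theorem 5.1 with $t=C'\sqrt{\delta Nb^2L}$. For a sufficiently large $C'$, independent of $\delta$, the probability is at most $2N^{-3}$. A union bound over $R_b$ and Borel–Cantelli prove (16).

With $C_0=3/\sqrt\delta$, every pair $(n',b')$ in the statement is related in this way to a node, when $n'$ is large. The two normalizations differ by a factor $1+O(\delta)$. It is therefore enough to work at the nodes, and for the upper bound, on $R_b$.

- **Upper bound.** Take $w=(\max_R\sigma_0+\varepsilon)^2Nb^2$ and $t=(1+\varepsilon)\sqrt{2dw\ell}$. For small $\delta$, we have $Ht/w\le C\sqrt\delta/\varepsilon\le\varepsilon$. By Theorem 5.1,

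$$P\big(\exists z\in R_b:\ |W_n(z;b)|\ge t,\ \langle W(z;b)\rangle_n\le w\big)\le C_\delta\,b^{-d}\,b^{(1+\varepsilon)d}.$$

This is summable over the nodes, and (15) concludes.

- **Lower bound: exponential martingales.** Put $\sigma_*=\min_R\sigma_0$. If $\sigma_*=0$, apply the upper bound to a small box containing a zero of $\sigma_0$. Suppose now that $\sigma_*>0$. We use the truncated second moment method, and treat the plus sign. For the minus sign, replace $\psi_{z,b}$ by $-\psi_{z,b}$ throughout.

Choose a sub-box on which $\sigma_0^2\le(1+\delta/2)\sigma_*^2$. At a node $(n,b)$, choose in it $m\ge b^{-d}/C_\delta$ points $z_l=(u_l,v_l)$ of a lattice of mesh $3b$. The functions $\psi_l=\psi_{z_l,b}$ have disjoint supports. Put

$$W^l_i=W_i(z_l;b),\qquad w=\sigma_*^2Nb^2,\qquad\lambda=(1-\varepsilon)\sqrt{2d\ell/w}\le C\sqrt\delta .$$

By (15), the event $\mathcal E=\{\max_l|\langle W^l\rangle_n-w|\le\delta w\}$ holds almost surely at all but finitely many nodes. Consider the mean-one martingales

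$$Z_i^l(\theta)=\prod_{j\le i}\frac{e^{\theta\psi_l(U_j,V_j)}}{E\big[e^{\theta\psi_l(U_j,V_j)}\mid\mathcal F_{j-1}\big]}.$$

A centered variable $\xi$ bounded by $H$ satisfies $\ln Ee^{\theta\xi}=\frac12\theta^2E\xi^2\,(1+O(|\theta|H))$ for $|\theta|H\le1$. Hence, on $\mathcal E$, for $i\le n$ and $|\theta|\le2\lambda$,

$$\ln Z^l_i(\theta)=\theta W^l_i-\tfrac12\theta^2\langle W^l\rangle_i+O(\sqrt\delta\,\ell).\tag{17}$$

- **Lower bound: second moment.** Fix a time $i$, and put $\vartheta_l=\lambda k((U_i-u_l)/b)$. Then

$$\chi_l:=E\big[e^{\lambda\psi_l(U_i,V_i)}-1\mid\mathcal F_{i-1}\big]=b\int\big(e^{\vartheta_lk(t)}-1\big)c(U_i,v_l+bt)\,dt=b\,\vartheta_l\big(c(z_l)+O(b+\lambda)\big).$$

For small $\delta$ and large $n$, $\chi_l$ has the sign of $\vartheta_l$. If $u_l=u_{l'}$, then $\vartheta_l=\vartheta_{l'}$; otherwise one of the two is zero. In both cases $\chi_l\chi_{l'}\ge0$. For $l\ne l'$, the supports are disjoint, so the product of the $i$th factors of $Z^l(\lambda)$ and $Z^{l'}(\lambda)$ has conditional mean

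$$\frac{1+\chi_l+\chi_{l'}}{(1+\chi_l)(1+\chi_{l'})}\le1 .$$

The product of these two martingales is thus a supermartingale. This remains true when each is stopped at its own stopping time.

Let $i_l$ be the first time at which $Z^l(\lambda)$ exceeds $b^{-(1-\varepsilon)d}$. Put $S_l=Z^l_{i_l\wedge n}(\lambda)$ and $\bar S=m^{-1}\sum_lS_l$. Each factor is at most $e^{\lambda H}\le2$, so $S_l\le2b^{-(1-\varepsilon)d}$. Also $ES_l=1$, and $ES_lS_{l'}\le1$ for $l\neq l'$. Chebyshev's inequality gives

$$P(\bar S<1/2)\le8b^{-(1-\varepsilon)d}/m\le C_\delta\,b^{\varepsilon d}.\tag{18}$$

- **Lower bound: conclusion.** Let $\mathcal B=\mathcal E\cap\{\max_lW_n^l\le(1-\varepsilon)\lambda w\}$, and recall that $\lambda^2w/2=(1-\varepsilon)^2d\ell$. We bound $S_l$ on $\mathcal B$ in two cases.

If $i_l>n$, then (17) gives

$$\ln S_l-\ln Z_n^l((1-\varepsilon)\lambda)\le-\varepsilon^2(1-\varepsilon)^2d\ell+C\sqrt\delta\,\ell .$$

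If $i_l\le n$, then $\ln S_l\le(1+\varepsilon)\ln S_l-\varepsilon(1-\varepsilon)d\ell$, and (17) gives

$$\ln S_l-\ln Z^l_{i_l}((1+\varepsilon)\lambda)\le\varepsilon(1+\varepsilon)\frac{\lambda^2w}2-\varepsilon(1-\varepsilon)d\ell+C\sqrt\delta\,\ell=-\varepsilon^3(1-\varepsilon)d\ell+C\sqrt\delta\,\ell .$$

For small $\delta$, both right sides are at most $-\varepsilon^3\ell/4$. On $\mathcal B$, therefore,

$$\bar S\le b^{\varepsilon^3/4}\,\frac1m\sum_l\Big\{Z_n^l((1-\varepsilon)\lambda)+Z^l_{i_l\wedge n}((1+\varepsilon)\lambda)\Big\}.$$

The last average has expectation $2$. By (18) and Markov's inequality,

$$P(\mathcal B)\le C_\delta\,b^{\varepsilon d}+4b^{\varepsilon^3/4},$$

which is summable over the nodes. Almost surely, at all but finitely many nodes,

$$\max_lW_n^l>(1-\varepsilon)\lambda w=(1-\varepsilon)^2\sigma_*\sqrt{2dNb^2\ell}.$$

Together with (16), this completes the proof. □

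## References

[1] M. D. Cattaneo, R. Chandak, M. Jansson, and X. Ma. Boundary adaptive local polynomial conditional density estimators. *Bernoulli*, 30, 2024. arXiv:2204.10359.

[2] M. Chaouch, N. Laïb, and D. Louani. Rate of uniform consistency for a class of mode regression on functional stationary ergodic data. *Stat. Methods Appl.*, 26:19–47, 2017.

[3] U. Einmahl and D. M. Mason. An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.*, 13:1–37, 2000.

[4] O. P. Faugeras. A quantile-copula approach to conditional density estimation. *J. Multivariate Anal.*, 100(9):2083–2099, 2009.

[5] O. P. Faugeras. Prediction via the quantile-copula conditional density estimator. *Comm. Statist. Theory Methods*, 41(1):16–33, 2012.

[6] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

[7] J. Gao, S. Kanaya, D. Li, and D. Tjøstheim. Uniform consistency for nonparametric estimators in null recurrent time series. *Econometric Theory*, 31:911–952, 2015.

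[8] B. E. Hansen. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24:726–748, 2008.

[9] R. Z. Hasminskiĭ. A lower bound for risks of nonparametric density estimates in the uniform metric. *Teor. Veroyatnost. i Primenen.*, 23(4):824–828, 1978.

[10] D. M. Mason. A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.*, 32:1391–1418, 2004.

[11] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, London, 1993.

[12] C. T. Seck and S. Mamane. Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density. arXiv:2303.05627, 2023.

[13] W. Stute. The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.*, 12(2):361–379, 1984.

[14] M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete*, 31:287–302, 1975.

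[15] D. Varron and I. Van Keilegom. Uniform in bandwidth exact rates for a class of kernel estimators. *Ann. Inst. Statist. Math.*, 63:1077–1102, 2011.

[16] Q. Wang and N. Chan. Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression. *Bernoulli*, 20(1):207–230, 2014.

[17] W. B. Wu, Y. Huang, and Y. Huang. Kernel estimation for time series: an asymptotic theory. *Stochastic Process. Appl.*, 120:2412–2431, 2010.
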